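# The Congestion Threshold for Group Integral Concurrent Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group version of Integral Concurrent Flow (group-ICF), we are given an undirected graph with integer capacities and $k$ pairs $(S_i,T_i)$ of disjoint vertex sets, and every pair must be connected by many paths. Suppose that a feasible fractional flow sends at least $D$ units between every pair, and let $n$ be the total number of vertices, edges and pairs. Chalermsook, Chuzhoy, Ene and Li showed that if $D\ge k\,\mathrm{poly}\log n$, then the flow can be rounded with polylogarithmic loss and some constant congestion. We ask how large $D$ has to be for a given congestion $c$.

For every fixed $c\ge2$, the answer is $k^{1/(c-1)}$, up to polylogarithmic factors. If $D\ge k^{1/(c-1)}\,\mathrm{poly}\log n$, then an efficient randomized algorithm routes a $1/\mathrm{poly}\log n$ fraction of the flow of every pair integrally, with congestion $c$. Conversely, for every $\epsilon>0$, there are planar instances with $D\ge k^{1/(c-1)-\epsilon}$ whose integrality gap with congestion $c$ is $n^{\Omega(1)}$.

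## 1 Introduction

Algorithms for integral routing usually maximize the total number of paths, and they may leave some demands unserved. Chalermsook, Chuzhoy, Ene and Li [CCEL12] introduced Integral Concurrent Flow to study routings that serve every demand. An instance of its group version, group-ICF, consists of an undirected graph $G=(V,E)$ with positive integer capacities and $k$ *groups* $(S_i,T_i)$, where $S_i,T_i\subseteq V$ and $S_i\cap T_i=\emptyset$. A *fractional solution* is a multicommodity flow that respects the capacities and sends $D_i$ units from $S_i$ to $T_i$. We write $D=\min_iD_i$ and $n=|V|+|E|+k$.

A set of paths *rounds this solution with loss $\rho$ and congestion $c$* if it contains at least $\lfloor D_i/\rho\rfloor$ paths from $S_i$ to $T_i$ for every $i$, and the number of paths on each edge is at most $c$ times its capacity. Rounding an optimal fractional solution in this way gives a $\rho$-approximation with congestion $c$.

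For Edge Disjoint Paths (EDP), where only the total number of routed pairs matters, the role of congestion is well understood. With congestion 1, the flow relaxation has a polynomial integrality gap [GVY97]. Polylogarithmic loss is possible when the minimum cut is $\Omega(\log^5n)$ [RZ10]. In general graphs, it was achieved with congestion $\mathrm{poly}\log\log n$ by Andrews [And10], with congestion 14 by Chuzhoy [Chu16], and with congestion 2 by Chuzhoy and Li [CL16].

For group-ICF, no constant congestion is enough in general. The nested intervals of [CCEL12, Section B] give instances on a line with $D=\Theta(k^{1/c})$, in which congestion $c$ does not allow even one path per group. On the other hand, Theorem 4 of [CCEL12] achieves polylogarithmic loss, with a large constant congestion, when $D\ge k\,\mathrm{poly}\log n$. We know of no later published work on the range between these two bounds. We therefore ask: *for a given congestion $c$, how large must $D$ be, in terms of $k$, to guarantee a rounding with polylogarithmic loss?*

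**Our Results and Techniques.** The threshold turns out to be $k^{1/(c-1)}$.

**Theorem 1.** *There is a value $\Lambda=(\log n)^{O(1)}$, independent of $c$, and an efficient randomized algorithm with the following guarantee. Given an integer $c\ge2$ and a fractional solution with $D\ge\Lambda k^{1/(c-1)}$, it w.h.p. rounds the solution with loss $\Lambda^{c-1}$ and congestion $c$.*

For example, congestion 3 suffices when $D\ge\sqrt k\,\mathrm{poly}\log n$. The next theorem shows that the exponent is the best possible for every $c$.

**Theorem 2.** *Let $c,D\ge1$ and $a\ge2$ be integers, and let $N=2(c+1)D$. There is a planar instance with unit capacities, $O(a^2N^{c-1})$ groups and $O(a^2N^c)$ edges, in which all groups can simultaneously send $D$ flow units, but every set of paths with congestion $c$ gives some group at most $N/a$ paths.*

For fixed $c\ge2$, a loss of $\Omega(a)$ is thus unavoidable on some instances with $D=\Omega((k/a^2)^{1/(c-1)})$. Taking $a$ to be a small power of $D$ gives $D\ge k^{1/(c-1)-\epsilon}$ and loss $n^{\Omega(1)}$. Theorem 2 is an integrality gap; we prove no new hardness of approximation.

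We obtain Theorem 1 as the case $s=t=c-1$ of the following tradeoff.

**Theorem 3.** *Let $t\ge s\ge1$ be integers. An efficient randomized algorithm w.h.p. rounds any fractional solution with $D\ge\Lambda k^{1/t}$, with loss $\Lambda^s$ and congestion $t+\lceil t/s\rceil$.*

In particular, for every fixed $\epsilon>0$ and all $D\ge2\Lambda$, polylogarithmic loss is possible with congestion $(1+\epsilon)\log k/\log(D/\Lambda)+O(1)$. The exponent in $\Lambda$ is large, and we do not optimize it.

The algorithm works in rounds. A round decomposes the graph along small cuts, in the spirit of [CCEL12, Lemma 13], and postpones the flow that crosses them. This shrinks the instance by a factor of $D/\mathrm{poly}\log n$, so $c-1$ rounds suffice. The difficulty is that a single round already needs congestion 2, while each further round may add only *one* unit. We handle this in three steps.

First, we confine the second unit of congestion to crossbars inside clusters with polylogarithmic boundary. A crossbar can take over the paths of other rounds that run through it, so its congestion is not added to theirs. We build the crossbars by the argument of Reed and Wood [RW12] (see also [KT10]), and route in them using a theorem of Robertson and Seymour [RS95]. Kawarabayashi and Kobayashi [KK16] earlier used such graph-minor tools for EDP with congestion 2.

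Second, we route between the clusters with no congestion at all. Here we follow Andrews [And10] and [CCEL12] in reducing to a highly connected graph, where the algorithm of Rao and Zhou applies.

Third, paths that lie inside a single cluster must share the same unit of congestion. We show that such paths either avoid the edges that are already full, or lie in a well-connected region in which the other paths can be spread out.

**Organization.** Section 2 contains preliminaries. Section 3 states the decomposition and three routing tools, which are proved in Section C of the Appendix. Section 4 gives the algorithm. Section A lists the parameters, Section B proves Theorem 2, and Section D treats general capacities.

## 2 Preliminaries

By Section D, we may assume that all capacities are unit, with parallel edges allowed. We write $\mathrm{out}(S)$ for the set of edges with exactly one endpoint in $S$. Paths are simple, and the *load* of an edge is the number of paths containing it. We assume that $n$ is large. "W.h.p." means with probability $1-n^{-A}$, for a constant $A$ as large as we wish.

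**Canonical Paths.** As in [CCEL12], we sample $\lfloor D_i\rfloor$ flow-paths of group $i$ independently, in proportion to their flow. We call them *canonical*, denote their set by $\mathcal P_i$, and from now on write $D_i=|\mathcal P_i|$. W.h.p. they cause congestion at most $m=O(\log n)$, where we take $m\ge2\lceil\log n\rceil$. To *route* a canonical path is to connect its endpoints by any path.

We may assume that all degrees are at most 4. Indeed, replace a vertex of degree $d$ by a $d\times d$ grid, with its $j$th edge attached to the top of column $j$. A canonical path that enters by edge $j$ and leaves by edge $j'$ follows column $j$, row $j$ and column $j'$. The congestion stays at most $m$, and $n$ grows polynomially.

To *reroute a path within* a subgraph $K$ is to replace it by a path with the same endpoints in its union with $K$. A path with no edge in $K$ is left unchanged. Rerouting never increases a load outside $K$.

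**Parameters.** We write $x\ll y$ if $y=\lceil x\rceil^A$ for a sufficiently large absolute constant $A$. We choose, from left to right,
$$\log n\ll h_1\ll g_1\ll h_2\ll g_2\ll h_3\ll g_3\ll B\ll\Lambda_0,$$
and set $L_j=g_jh_j$. Working *at scale $j$* means that $(h,g,L)=(h_j,g_j,L_j)$. The notation $\tilde O(\cdot)$ hides powers of $\log n$ whose exponents do not depend on these choices.

**Tail Bounds.** A sum of independent $[0,1]$-variables with mean $\mu$ reaches a value $x\ge6\mu$ with probability at most $2^{-x}$. We also use the martingale form of the lower Chernoff bound. If $[0,1]$-variables are revealed one at a time, then the probability that their conditional means add up to at least $\mu$, while their sum is at most $\mu/2$, is at most $e^{-\mu/8}$.

**Ports and Well-Linkedness.** A *port* is a token placed on a vertex. No vertex will carry more than $8m$ ports. Let $\mathrm{vol}(A)$ be the number of ports in $A$. The ports of a graph are *$\alpha$-well-linked* if every partition $(A,A')$ of its vertices has $|E(A,A')|\ge\alpha\min\{\mathrm{vol}(A),\mathrm{vol}(A')\}$. A vertex set $S$ is $\alpha$-well-linked if this inequality holds in $G[S]$ with the edges of $\mathrm{out}(S)$ counted in place of ports.

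The flow-cut gap in undirected graphs is $O(\log n)$ [LLR95, AR98]. Hence, by randomized rounding [RT87], any set of pairs of $\alpha$-well-linked ports, with each port appearing at most twice, can w.h.p. be connected with congestion $O(\log n/\alpha)$.

**The Grouping Technique** ([CKS04], see [CL16]). Suppose a connected graph has vertex weights in $[0,p]$, of total at least $p$. Then we can efficiently partition its vertices into sets of weight between $p$ and $3p$, and find edge-disjoint trees, one containing each set.

**Highly Connected Graphs.** Rao and Zhou [RZ10] proved the following. If the minimum cut is $\Omega(\log^5n)$ and a set of unit demands is fractionally routable, then an efficient randomized algorithm connects an $\Omega(1/\log^{10}n)$ fraction of the demands by edge-disjoint paths. The next lemma is the splitting argument of [CCEL12, Section F.1].

**Lemma 1.** *There is $\lambda=\tilde O(1)$ for which the following holds. Let $H$ be a multigraph with at most $n$ edges, and consider a multiset of pairs of its vertices. Suppose that every cut has at least $\lambda\max\{1,j\}$ edges, where $j$ is the number of pairs that it separates. Then w.h.p. we can efficiently connect all the pairs by edge-disjoint paths.*

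**Proof.** Split the edges at random among $x=\Theta(\log^{11}n)$ graphs. By Karger's sampling theorem [Kar99], w.h.p. each graph receives at least a $1/(2x)$ fraction of every cut. Each then has minimum cut $\Omega(\log^5n)$ and, by the flow-cut gap, routes all pairs fractionally. Apply [RZ10] in each graph in turn, to the pairs not yet connected. □

## 3 Graph Decomposition and Routing Tools

Throughout this section we fix a scale $(h,g,L)$.

**Clusters and Cores.** Let $G[R]$ be connected, and let $\mathcal Q$ be a set of canonical paths in $G[R]$. A *decomposition* consists of a partition of $R$ into *clusters*, and a family of disjoint unions of clusters, called *cores*. A path of $\mathcal Q$ is *local* if it lies in a cluster, and *global* if it lies in a core and is not local. All other paths are *lost*. A *link* is an edge joining two clusters of the same core. We place a port at each end of every link and at each end of every global path.

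**Theorem 4.** *There are $\alpha$ and $C$, with $1/\alpha$ and $C$ both $\tilde O(1)$, for which the following holds. Suppose the paths of $\mathcal Q$ have weights $0\le w(P)\le b/(12mL)$. Then we can efficiently find a decomposition with these properties.*

- *D1. Every cluster $X$ is connected, has $|\mathrm{out}(X)|\le L$, and contains local paths of total weight at most $b$.*
- *D2. Every core is connected and contains at least $L^3$ global paths. At most $3L^3\big(|\mathrm{out}(R)|+3Lw(\mathcal Q)/b\big)$ paths are lost.*
- *D3. Every cluster $X$ has at most $3mL$ ports, and they are $\alpha$-well-linked in $G[X]$.*
- *D4. Every partition $(A,A')$ of the vertices of a core has $|E(A,A')|\ge\min\{L,\mathrm{vol}(A),\mathrm{vol}(A')\}/C$.*

**Routing across a Cluster.** The next theorem adds new connections to a cluster at the price of one unit of congestion, as long as the final congestion is allowed to be at least 2.

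**Theorem 5.** *Let $K$ be a connected subgraph of $G$ with at most $3mL$ ports, which are $(\alpha/2)$-well-linked. W.h.p. we can efficiently partition $V(K)$ into at most $3mh$ sets, called cells, and assign to each cell a connected subgraph of $K$ containing it, called its zone, so that the following hold.*

- *Z1. Every cell has at most $3g$ ports, and at least $g$ ports unless it is the only cell. Every edge lies in $\tilde O(1)$ zones.*
- *Z2. Let $c\ge2$. Suppose we are given at most $h$ old paths of $G$, with load at most $c-1$ on the edges of $K$. Suppose we are also given pairs of vertices of $K$, such that no cell meets two of the pairs. Call a cell used if it meets a pair. Then we can efficiently connect every pair in $K$, and reroute the old paths within $K$, so that all loads in $K$ are at most $c$. Outside the zones of used cells, they are at most $c-1$.*

**Routing between Clusters.** Apply Theorem 5 to every cluster of the decomposition. An *itinerary* for a global path is a sequence of distinct clusters that leads from the cluster of one endpoint to that of the other, with a chosen link between consecutive clusters. It defines a pair of vertices in each of its clusters, namely the points of entry and exit. It *uses* the cells containing these vertices. A set of itineraries is *compatible* if no cell is used by two of them. Compatible itineraries share no link.

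**Theorem 6.** *An efficient randomized algorithm assigns compatible itineraries to some of the global paths, with the following guarantees.*

- *I1. For every fixed set $\mathcal Q'$ of at least $L^2$ global paths, w.h.p. at least $|\mathcal Q'|/L$ of them receive itineraries.*
- *I2. For every fixed assignment of costs in $[0,1]$ to the cells, with total cost $\kappa$, w.h.p. the used cells cost at most $h+h^{-1/3}\kappa$.*

**Spreading Out a Few Paths.** Our last tool makes room in a core without adding any congestion.

**Theorem 7.** *Let $U$ be a core at scale 2. Suppose we are given at most $r=O(\log n)$ paths of $G$, with congestion at most $c$, where $c\ge2$. W.h.p. we can efficiently reroute them within $G[U]$, keeping the congestion at most $c$, and declare at most $h_2$ clusters exceptional, so that every edge of $G[U]$ with no endpoint in an exceptional cluster has load at most 1.*

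## 4 An Algorithm for group-ICF

Give every path of $\mathcal P_i$ the weight $w(P)=1/D_i$, so that each group has weight 1. The following theorem describes one round.

**Theorem 8.** *Assume $D\ge\Lambda_0$. For any set $\mathcal Q$ of canonical paths, we can efficiently find a set $\mathcal Q^+\subseteq\mathcal Q$ of at most $\Lambda_0w(\mathcal Q)$ postponed paths, with the following property. Let $2\le c\le m$, and suppose that a set $\mathcal R\subseteq\mathcal Q^+$, possibly empty, is routed with congestion at most $c-1$. Then w.h.p. we can efficiently route a set $\mathcal R'\subseteq\mathcal Q$ with congestion at most $c$, such that for every $i$:*

1. *$|\mathcal R'\cap\mathcal P_i|\ge\lfloor|\mathcal R\cap\mathcal P_i|/\Lambda_0\rfloor$;*
2. *if $\mathcal P_i\cap(\mathcal Q\setminus\mathcal Q^+)$ has weight at least $1/m$, then $|\mathcal R'\cap\mathcal P_i|\ge D_i/\Lambda_0$.*

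**Proof of Theorems 1 and 3.** Set $\Lambda=16\Lambda_0$. Since $k^{1/\log n}\le2$, we may assume $t\le\lceil\log n\rceil$, at the cost of a factor 2 in the hypothesis on $D$. The reductions of Sections 2 and D lose a factor of at most 4 in each $D_i$. So we have $D\ge2\Lambda_0k^{1/t}$.

Let $\mathcal Q_1$ be the set of all canonical paths, and let $\mathcal Q_{j+1}=\mathcal Q_j^+$. Every path has weight at most $1/D$, so
$$w(\mathcal Q_{t+1})\le k(\Lambda_0/D)^t\le1/2.$$
Hence every group has weight at least $1/(2t)\ge1/m$ in $\mathcal Q_j\setminus\mathcal Q_{j+1}$, for some $j\le t$.

Start from the empty routing, and apply Theorem 8 to $\mathcal Q_t,\mathcal Q_{t-1},\dots,\mathcal Q_1$, with congestion bounds $2,3,\dots,t+1$. Group $i$ ends with at least $\lfloor D_i/\Lambda_0^t\rfloor$ paths, which proves Theorem 1.

For Theorem 3, split the indices into $\lceil t/s\rceil$ blocks of at most $s$ consecutive indices. Start each block from the empty routing, and take the union of the results. □

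The rest of this section proves Theorem 8.

**Step 1: Decomposing the graph.** Apply Theorem 4 at scale 3, with $b=1/B$, to each component of $G$. Let $\mathcal Q^+$ be the set of lost paths. By D2, it has at most $9L_3^4Bw(\mathcal Q)\le\Lambda_0w(\mathcal Q)$ elements. Compute the cells and zones of all clusters.

Call the paths that route $\mathcal R$ *old*. An old path that meets a cluster $X$ either uses an edge of $\mathrm{out}(X)$ or lies inside $X$. In the second case its canonical path, which is not local, uses an edge of $\mathrm{out}(X)$. So at most $(c+m)L_3\le L_3^2$ old paths meet $X$.

Keep each old path independently with probability $1/L_3^2$. W.h.p. every cluster is now met by $O(\log n)$ old paths, and the first assertion holds. From now on, old paths may be rerouted but are never discarded.

**Step 2: Choosing itineraries.** The *guards* of a local path $P$ are the cells containing its endpoints. If $P$ has edges in at most $L_2^2$ zones, then the cells of these zones are also guards of $P$. Apply Theorem 6, and call a local path *free* if none of its guards is used.

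**Claim 1.** *W.h.p., in every group, the local paths that are not free have weight at most $1/(4m)$.*

**Proof.** Fix a group. Let the cost of a cell be $B$ times the weight of the group's paths that it guards. Costs are at most 1 by D1, and their total is at most $B(L_2^2+2)$. By I2, the used cells cost at most $h_3+h_3^{-1/3}B(L_2^2+2)\le B/(4m)$. □

Now keep each itinerary independently with probability $1/L_3$, without changing which paths are called free. A cluster has at most $3mh_3\le L_3$ cells, so w.h.p. it is visited by $O(\log n)$ of the remaining itineraries. By I1, if group $i$ has at least $D_i/(2m)$ global paths, then w.h.p. it retains at least $D_i/(4mL_3^2)\ge D_i/\Lambda_0$ itineraries.

**Step 3: Routing inside the clusters.** We process the clusters one at a time, changing paths only by rerouting within the current cluster $X$. So when we reach $X$, it is still met by $O(\log n)$ old paths, and their load in $G[X]$ is at most $c-1$. We must connect the $O(\log n)$ pairs that the itineraries define in $X$.

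**Lemma 2.** *Let $\mathcal F$ be a nonempty set of free paths in $X$. W.h.p. we can efficiently connect all these pairs in $G[X]$, reroute the old paths within $G[X]$, and route at least $|\mathcal F|/L_3^2$ paths of $\mathcal F$ in $G[X]$, so that all loads in $G[X]$ are at most $c$.*

**Proof.** Suppose first that $|\mathcal F|\le L_3^2$. Add the endpoints of one path of $\mathcal F$ as a new pair. Their cells are unused, so Z2 applies, and we are done.

Otherwise, apply Z2 to the given pairs. Then apply Theorem 4 at scale 2 to $X$ and $\mathcal F$, with unit weights and $b=L_2^5$. Call the resulting clusters and cores *inner*. The number of lost paths is at most
$$3L_2^3\big(L_3+3|\mathcal F|/L_2^4\big)\le|\mathcal F|/3,$$
so one of two cases holds.

*Case 1: at least $|\mathcal F|/3$ paths lie in inner clusters.* Let $Y$ be an inner cluster. Every scale-3 port in $Y$ belongs to a link or a global path that leaves $Y$. So $Y$ has at most $3mL_2<g_3$ such ports. If $X$ has more than one cell, it follows that no zone is contained in $Y$, and every zone with an edge in $G[Y]$ contains an edge of $\mathrm{out}(Y)$. In all cases, by Z1, at most $\tilde O(L_2)\le L_2^2$ zones have an edge in $G[Y]$.

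A free path in $Y$ therefore has no edge in the zone of a used cell, and all its edges have load at most $c-1$. From each inner cluster that contains a path of $\mathcal F$, add one such path to the routing. By D1, this gives at least $|\mathcal F|/(3L_2^5)$ paths.

*Case 2: at least $|\mathcal F|/3$ paths are global in inner cores.* Apply Theorems 5 and 6 at scale 2, and process the inner cores one at a time. Let $U$ be an inner core with $N_U\ge L_2^3$ global paths. By I1, at least $N_U/L_2$ of them have itineraries.

Only $O(\log n)$ current paths meet $U$, namely old paths and the paths connecting the given pairs. Apply Theorem 7 to them. Discard the inner itineraries that visit an exceptional cluster; there are at most $3mh_2^2\le N_U/(2L_2)$ of these.

The remaining inner itineraries use only links and clusters where all loads are at most 1. Complete them to paths by applying Z2, with congestion bound 2, in each inner cluster that they visit. The loads there become at most $2\le c$. In total we route at least $|\mathcal F|/(6L_2)$ paths. □

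If $X$ has no free path, we just apply Z2. Otherwise, we apply Lemma 2 repeatedly. Each application starts from the same old paths, and takes $\mathcal F$ to be the set of free paths that no earlier application has routed. After at most $mL_3^2$ applications, every free path has been routed in some outcome. We adopt one of the outcomes uniformly at random.

When all clusters have been processed, we concatenate the links of each itinerary with the paths connecting its pairs. An edge between two clusters carries at most $c-1$ old paths and at most one itinerary. So the congestion is at most $c$ everywhere.

It remains to prove the second assertion for a group whose local paths have weight at least $1/(2m)$. By Claim 1, its free paths have weight at least $1/(4m)$. Each of them is routed with probability at least $1/(mL_3^2)$, whatever happened in earlier clusters. By D1, a single cluster contributes weight at most $1/B$. Since $B$ is a large power of $g_3$, the martingale bound shows that w.h.p. the routed weight is at least $1/(8m^2L_3^2)\ge1/\Lambda_0$. This completes the proof of Theorem 8.

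## References

[And10] M. Andrews. Approximation algorithms for the edge-disjoint paths problem via Raecke decompositions. *FOCS*, 2010.

[AR98] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM J. Comput.* 27, 1998.

[CCEL12] P. Chalermsook, J. Chuzhoy, A. Ene and S. Li. Approximation algorithms and hardness of integral concurrent flow. *STOC*, 2012. Numbering follows the full version of November 2011.

[Chg07] F. Chung. Random walks and local cuts in graphs. *Linear Algebra Appl.* 423, 2007.

[CHR03] M. Conforti, R. Hassin and R. Ravi. Reconstructing edge-disjoint flow paths. *Oper. Res. Lett.* 31, 2003.

[Chu16] J. Chuzhoy. Routing in undirected graphs with constant congestion. *SIAM J. Comput.* 45, 2016.

[CKS04] C. Chekuri, S. Khanna and F. B. Shepherd. The all-or-nothing multicommodity flow problem. *STOC*, 2004.

[CL16] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *J. ACM* 63, 2016.

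[GVY97] N. Garg, V. Vazirani and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica* 18, 1997.

[HHR03] C. Harrelson, K. Hildrum and S. Rao. A polynomial-time tree decomposition to minimize congestion. *SPAA*, 2003.

[HSS11] B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lovász Local Lemma. *J. ACM* 58, 2011.

[Kar99] D. Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24, 1999.

[KK16] K. Kawarabayashi and Y. Kobayashi. An improved approximation algorithm for the edge-disjoint paths problem with congestion two. *ACM Trans. Algorithms* 13, 2016.

[KKR12] K. Kawarabayashi, Y. Kobayashi and B. Reed. The disjoint paths problem in quadratic time. *J. Combin. Theory Ser. B* 102, 2012.

[KS96] D. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM* 43, 1996.

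[KT10] S. Kreutzer and S. Tazari. On brambles, grid-like minors, and parameterized intractability of monadic second-order logic. *SODA*, 2010.

[LLR95] N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

[LR99] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[MT10] R. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *J. ACM* 57, 2010.

[Räc02] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[RS95] N. Robertson and P. Seymour. Graph minors XIII. The disjoint paths problem. *J. Combin. Theory Ser. B* 63, 1995.

[RT87] P. Raghavan and C. Thompson. Randomized rounding. *Combinatorica* 7, 1987.

[RW12] B. Reed and D. Wood. Polynomial treewidth forces a large grid-like-minor. *European J. Combin.* 33, 2012.

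[RZ10] S. Rao and S. Zhou. Edge disjoint paths in moderately connected graphs. *SIAM J. Comput.* 39, 2010.

[SJ89] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.* 82, 1989.

## A List of Parameters

| Parameter | Size | Role |
|---|---|---|
| $m$ | $O(\log n)$ | Congestion of the canonical paths |
| $1/\alpha,\ C$ | $\tilde O(1)$ | Connectivity of clusters and cores |
| $\lambda$ | $\tilde O(1)$ | Slack in Lemma 1 |
| $\ell$ | $\tilde O(1)$ | Length of random walks |
| $h_1,g_1,L_1$ | $\mathrm{poly}\log n$ | Auxiliary subgraph in the proof of Theorem 7 |
| $h_2,g_2,L_2$ | $\mathrm{poly}\log n$ | Inner decomposition |
| $h_3,g_3,L_3$ | $\mathrm{poly}\log n$ | Decomposition of the whole graph |
| $B$ | $\mathrm{poly}\log n$ | A cluster holds local weight at most $1/B$ |
| $\Lambda_0$ | $\mathrm{poly}\log n$ | Loss in one round |

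## B The Integrality Gap: Proof of Theorem 2

We place the nested intervals of [CCEL12] on the edges of many small copies of the wall of [GVY97].

**Walls.** Draw $a$ pairwise crossing chords of a disk, in general position. Replace each crossing by two adjacent vertices of degree 3, so that both chords traverse the edge between them. The resulting planar graph, a *wall*, has $O(a^2)$ edges. The chords become paths that cause congestion 2.

Any two paths in a wall, each joining the two ends of a chord, share an edge. For the same chord this holds because its ends have degree 1. For different chords, planarity forces a common vertex of degree 3, and hence a common edge.

Take $N$ disjoint walls, and define $a$ *wall groups*. The $i$th has, in every wall, one end of the $i$th chord as a source and the other end as a sink.

**Lines.** A *line of depth 0* is an edge. A line of depth $j\ge1$ is a concatenation of $N$ lines of depth $j-1$, whose ends are $v_0,\dots,v_N$ in this order. It has one group of its own, with the even-indexed vertices $v_i$ as sources and the odd-indexed ones as sinks.

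Replace every edge of every wall by a line of depth $c-1$. The instance has $O(a^2N^{c-1})$ groups and $O(a^2N^c)$ edges.

**The fractional solution.** Send $1/(c+1)$ units along every chord. For the group of each line, send $1/(c+1)$ units along each of its $N$ sub-lines. An edge lies on at most $2+(c-1)$ of these paths, and every group sends $N/(c+1)\ge D$ units.

**Integral solutions.** Consider a solution with congestion $c$. We may assume that every group has a path. Since $N$ is even, each sink of a line lies between two of its sources. So the path of its group contains an entire sub-line. By induction, a line of depth $j$ has an edge that carries $j$ paths of groups defined within that line.

Consequently, at most one path of a wall group traverses any line of depth $c-1$. Each wall therefore contains at most one path of a wall group, and some wall group has at most $N/a$ paths. □

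## C Proofs Omitted from Section 3

### C.1 Proof of Theorem 4

We use two known decompositions.

*Räcke trees* [Räc02, HHR03]. For a connected graph, we can efficiently find a tree whose leaves are its vertices, with the following property. Give each tree edge a capacity equal to the size of the cut that it defines in the graph. Then every vertex set $A$ can be separated from the other leaves by tree edges of total capacity at most $\beta|\mathrm{out}(A)|$, where $\beta=O(\log^3n)$.

*The extended well-linked decomposition* [CCEL12, Theorem 6]. A vertex set $S$ can be efficiently partitioned into $\alpha_0$-well-linked sets, each with at most $|\mathrm{out}(S)|$ boundary edges, where $\alpha_0=\Omega(1/\log^{1.5}n)$. At most $0.4|\mathrm{out}(S)|$ edges join different sets. Each such edge starts a path, its *tendril*, that continues in $G[S]$ and ends with an edge of $\mathrm{out}(S)$. The tendrils cause congestion at most 3 and have distinct last edges.

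**Marks.** Form a graph $G^+$ from $G[R]$ by adding a vertex $v^*$ and redirecting the edges of $\mathrm{out}(R)$ to it. Assign the weight of every path to one of its endpoints. Each vertex receives weight at most $p=b/(3L)$.

If $w(\mathcal Q)\ge p$, apply the grouping technique, and join one vertex of each resulting set to $v^*$ by a new edge, its *mark*. The degree $M$ of $v^*$ is at most $|\mathrm{out}(R)|+3Lw(\mathcal Q)/b$. If $M=0$, we output $R$ as a single cluster. Otherwise $G^+$ is connected, and for the rest of the proof boundaries are taken in $G^+$.

**Clusters.** Root a Räcke tree of $G^+$ at $v^*$. Among the sets of leaves that lie below an edge of capacity at most $L$, take the maximal ones. They partition $R$, because the vertices of $R$ have degree at most 5. Let $F_0$ be the set of their boundary edges. Apply the extended decomposition to each of these sets. The resulting parts are the clusters, and $F\supseteq F_0$ is the set of their boundary edges.

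Every component of a cluster has a boundary edge, so well-linkedness implies that clusters are connected. If a set of the grouping meets a cluster, then its mark or an edge of its tree is a boundary edge of the cluster. So a cluster has weight at most $3pL=b$. This proves D1.

**Claim 2.** *If $A\subseteq R$ has $a=|\mathrm{out}(A)|\le L/\beta$, then at most $6\beta a$ edges of $F$ are incident with $A$.*

**Proof.** The tree cut that separates $A$ from the other leaves yields sets of leaves that cover $A$ and have total boundary at most $\beta a\le L$. Each of them lies in one of the maximal sets. So every edge of $F_0$ incident with $A$ leaves one of them, and there are at most $\beta a$ such edges.

Now consider the edges of $F\setminus F_0$ incident with $A$. An edge of $F_0$ ends at most two tendrils, so at most $2\beta a$ of their tendrils end with an edge incident with $A$. Each of the other tendrils contains an edge of $\mathrm{out}(A)$ before its last edge, and so there are at most $3a$ of them. □

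**Cores.** Contract the clusters, and apply the extended decomposition to the set of all contracted vertices. This partitions $R$ into connected unions of clusters, which we call *pieces*. At most $0.4M$ edges join different pieces. Every piece has a boundary edge, so there are at most $1.8M$ pieces.

The cores are the pieces that contain at least $L^3$ non-local paths. At most $0.4mM+1.8L^3M\le3L^3M$ paths are lost, which proves D2.

**Property D3.** Follow a global path from one of its endpoints until its first link. Any edge lies on at most $2m$ of these initial segments. So a cluster has at most $L+2mL\le3mL$ ports.

Now consider a partition of a cluster that cuts $s$ edges. One side is incident with at most $s/\alpha_0$ boundary edges of the cluster. An initial segment that starts on this side contains one of these edges or a cut edge. So this side has at most $5ms/\alpha_0$ ports, and we take $\alpha=\alpha_0/(5m)$.

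**Property D4.** Let a partition of a core $U$ cut $s$ edges. Move each cluster entirely to the side that contains the majority of the ends of its boundary edges. At most $s/\alpha_0$ such ends change sides, so the new partition cuts at most $2s/\alpha_0$ edges. Since $U$ is well-linked in the contracted graph, one new side is incident with at most $2s/\alpha_0^2$ edges of $\mathrm{out}(U)$. The corresponding original side $A$ then has $|\mathrm{out}(A)|\le4s/\alpha_0^2$.

Let $C_0=24\beta/\alpha_0^2$. If $s\le L/C_0$, then by Claim 2 at most $C_0s$ links are incident with $A$. Counting initial segments as before gives
$$\mathrm{vol}(A)\le2C_0s+2m(C_0s+s)\le6mC_0s.$$
So D4 holds with $C=6mC_0$. □

### C.2 Proof of Theorem 5

A *crossbar of order $q$* consists of $q$ connected subgraphs, called *branches*, each with at least one edge. Every two branches share a vertex, and every edge lies in at most two branches. Each branch has a port on it, its *root*, and the roots are distinct. The following lemma adapts the argument of [RW12].

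**Lemma 3.** *There is a bound $\tilde O(q^7)$ such that, in a connected graph with at least that many $(\alpha/2)$-well-linked ports, we can w.h.p. efficiently find a crossbar of order $q$.*

**Proof.** Let $d=3q^2$. We first recall, following Mader, how to find a $K_q$ minor in a simple graph with at least $d$ times as many edges as vertices. Delete and contract for as long as this ratio is preserved. Every edge then lies in at least $d$ triangles, and some vertex has degree between 1 and $2d$. Its neighborhood induces a graph with at most $2d$ vertices and minimum degree at least $d$. Among any three of these vertices, two have at least $d/3=q^2$ common neighbors. The greedy proof of the Ramsey bound $R(3,q)\le q^2$ now finds $q$ vertices, every two of which have $q^2$ common neighbors. This gives a subdivision of $K_q$.

Let $y=dq^4$. By the grouping technique, find $q$ disjoint vertex sets, each with at least $2y/\alpha$ ports, that lie in edge-disjoint trees $\tau_1,\dots,\tau_q$. By well-linkedness and the max-flow min-cut theorem, for all $i<j$ there is a family of $y$ edge-disjoint paths that join distinct ports of the $i$th set to distinct ports of the $j$th.

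For every two families, consider the bipartite graph in which two paths are adjacent if they share an edge. Suppose one of these graphs has at least $2dy$ edges. Find a $K_q$ minor in it, and let each branch be the union of the paths in one branch set. Each of the two families has ends in a set where the other has none, and these ends provide distinct roots.

Otherwise, choose a random path from each family. Two chosen paths share an edge with probability less than $2d/y$. So with probability at least $1/2$, all chosen paths are edge-disjoint, and we repeat until they are. The $i$th branch is $\tau_i$ together with the chosen paths for all $j>i$, and its root is a port of the $i$th set. □

**Cells and zones.** If $K$ has at most $3g$ ports, we use one cell, whose zone is $K$. There is then at most one pair in Z2, and we connect it by any path.

Otherwise, the grouping technique gives cells $\gamma$ with between $g$ and $3g$ ports each, lying in edge-disjoint trees $\tau_\gamma$. Let $\eta=\tilde O(1)$ be the congestion bound of Section 2 for connecting pairs of $(\alpha/2)$-well-linked ports. Set $s=4mh$ and $f=7s\eta$. Since $h\ll g$, Lemma 3 gives a crossbar large enough to assign to every cell $\gamma$ its own family $\mathcal B_\gamma$ of $10sf$ branches.

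For every ordered pair $(\gamma',\gamma)$ of cells, possibly equal, match $f$ ports of $\gamma'$ to the roots of $f$ branches of $\mathcal B_\gamma$. There are enough ports and roots to use each at most once in each role. Join all matched pairs by paths, called *connectors*, with total congestion $\eta$.

The zone of $\gamma$ consists of $\tau_\gamma$, the branches of $\mathcal B_\gamma$, and the connectors that lead to these branches. It is connected, and an edge lies in at most $\eta+3$ zones. This proves Z1.

**Proof of Z2.** We use the following theorem of Robertson and Seymour [RS95, Section 5]; see [KKR12] for the algorithm.

> Let a graph contain $j$ pairs of terminals, all distinct, and a given clique minor of order at least $3j$. Suppose that no branch set can be separated from the terminals by deleting fewer than $2j$ vertices outside it. Then the pairs can be joined by vertex-disjoint paths, in polynomial time.

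We may assume that some cell $\gamma_0$ is used. Let $\mathcal B=\mathcal B_{\gamma_0}$. For each old path, take the shortest prefix and the shortest suffix that each share edges with at least $f$ branches of $\mathcal B$. If both exist and they are edge-disjoint, call them *arms*, and delete the part between them. Otherwise keep the path whole.

What remains of each old path shares edges with at most $2(f+1)$ branches of $\mathcal B$. So at least $5s$ branches of $\mathcal B$ are *clean*, meaning that they share no edge with any remaining part.

Let $H$ be the union of the zone of $\gamma_0$ and the trees of all used cells, with the edges of clean branches doubled. It suffices to find edge-disjoint paths in $H$ that connect every pair and reconnect the two arms of every shortened path. A doubled edge then has load at most 2, and every other edge of $H$ has load at most $(c-1)+1$.

We ignore pairs of equal vertices. Let $H^*$ be the line graph of $H$, with a new terminal for each vertex of a pair and for each arm. The terminal is adjacent to all edges of $H$ incident with that vertex, or with a vertex of that arm. There are at most $2s$ terminals. Giving different copies of a doubled edge to different branches, we view the clean branches as a clique minor of $H^*$.

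Let $\Sigma$ be a smallest vertex set of $H^*$ that is disjoint from some clean branch and separates it from the terminals. It can be found by maximum flow computations, and $|\Sigma|\le2s$. Let $W$ be the component of $H^*-\Sigma$ that contains this branch. It contains no terminal. It contains every clean branch disjoint from $\Sigma$, and there are at least $3s$ of these.

For any $\Sigma'\subseteq\Sigma$, none of these branches can be separated from $\Sigma'$ in $H^*[W\cup\Sigma']$ by fewer than $|\Sigma'|$ vertices outside it. Otherwise these vertices, together with $\Sigma\setminus\Sigma'$, would contradict the minimality of $\Sigma$. By the Robertson–Seymour theorem, every pairing of $\Sigma'$ can therefore be joined by disjoint paths in $H^*[W\cup\Sigma']$.

We now define disjoint connected sets in $H^*$, of three kinds:

1. the terminal of an arm, by itself;
2. for a pair that meets two cells, each of its terminals together with the edges of the tree of its cell;
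3. for a pair within one cell, a path between its two terminals through the edges of the tree of that cell.

Every set of the first two kinds meets $\Sigma$. To see this, note that the edges of $K$ with a copy in $\Sigma$ lie on at most $4s$ branches and $2s\eta$ connectors, and that $f>4s+2s\eta$. So an arm shares an edge with a branch of $\mathcal B$ that avoids all these edges. Likewise, the tree of a used cell is joined to such a branch by a connector that avoids them. This branch shares a vertex with a branch in $W$. If the set avoided $\Sigma$, then its terminal would lie in $W$, a contradiction.

A path of the third kind with at most one vertex in $\Sigma$ avoids $W$, and we keep it. From every other terminal, we walk within its set to a first vertex of $\Sigma$. These walks are disjoint and avoid $W$. Let $\Sigma'$ be the set of their last vertices, and join them in $H^*[W\cup\Sigma']$ according to the required pairing. The resulting vertex-disjoint paths of $H^*$ give the desired edge-disjoint paths of $H$. □

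### C.3 Proof of Theorem 6

**Hubs.** Fix a core $U$, and view it as a graph whose nodes are its clusters and whose edges are its links. Note that $\mathrm{vol}(U)\ge2L^3$. A set $W$ of clusters has *conductance $\phi$* if every partition $(A,A')$ of $W$ is crossed by at least $\phi\min\{\mathrm{vol}(A),\mathrm{vol}(A')\}$ links.

**Lemma 4.** *We can efficiently find disjoint sets of clusters of $U$, called hubs, each of volume at least $L$ and conductance $\phi=1/\tilde O(1)$, such that every set $A$ of clusters outside the hubs is left by at least $\mathrm{vol}(A)/(2C)$ links.*

**Proof.** Start with no hubs. If some set $A$ violates the last condition, we can find one by a minimum cut computation. Split it recursively along approximate sparsest cuts [LR99]. This gives parts of conductance $\Omega(1/(C\log^2n))$, with at most $\mathrm{vol}(A)/(4C)$ links between them.

The numbers of links leaving the parts add up to less than $\mathrm{vol}(A)/C$. So some part $W$ is left by fewer than $\mathrm{vol}(W)/C$ links, and D4 forces $\mathrm{vol}(W)>L$. Make $W$ a hub, and repeat. □

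In particular, the hubs have total volume at least $\mathrm{vol}(U)/(2C+1)$.

**Legs.** The *lazy walk* stays at its cluster with probability $1/2$. Otherwise it picks a random port of the cluster and, if the port belongs to a link, crosses that link. The *walk in a hub $W$* is the same, except that it stays put instead of leaving $W$. Its stationary distribution $\pi_W$ is proportional to volume.

By Lemma 4 and Cheeger's inequality, in its Dirichlet form [Chg07] and its usual form [SJ89], there is $\ell=\tilde O(1)$ with two properties:

- From any cluster, the lazy walk reaches a hub within $\ell$ steps with probability at least $1/2$.
- From any cluster of a hub $W$, the $\ell$-step walk in $W$ ends at each $Y\in W$ with probability at least $\pi_W(Y)/2$.

The *leg* of a port is a random walk in two parts. Its *stem* is the lazy walk from the port's cluster, stopped on reaching a hub $W$, and conditioned on doing so within $\ell$ steps. For its *tail*, we draw a target from $\pi_W$, and continue with an $\ell$-step walk in $W$ conditioned on ending at the target. In each part, the probability of any trajectory is at most twice its probability under the unconditioned walk.

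A leg *uses* its own port and both ends of each link that it crosses. It thus makes at most $5\ell$ uses of ports.

Suppose we start one leg from every port. Unconditioned lazy walks from all ports are stationary, and they cross each link once per step in expectation. So in expectation the stems cross a link at most $2\ell$ times, and at most $2(\ell+1)\mathrm{vol}(Y)$ stems end at a cluster $Y$. The tails then cross a link at most $4\ell(\ell+1)$ times in expectation. Altogether, each port is used at most $11\ell^2$ times in expectation.

**Sampling.** We now treat all cores together. An *item* is a link or a global path, so every port belongs to exactly one item. Each item $a$ draws independent stems for its two ports, and we call this its *outcome*. For a cell $\gamma$, let $x_a(\gamma)$ be the expected number of uses of ports of $\gamma$ by the two legs of $a$, given the outcome. Then
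$$\sum_\gamma x_a(\gamma)\le10\ell\qquad\text{and}\qquad\sum_a\mathbf E[x_a(\gamma)]\le33g\ell^2.\tag{1}$$
So for the vector $x$ of any fixed outcome, $\sum_a\mathbf E\langle x,x_a\rangle\le330g\ell^3$.

Let $\theta=1/\log^2n$ and $\Delta=330g\ell^3/\theta$. Two outcomes *clash* if their vectors have inner product at least $\theta$. By Markov's inequality, a fixed outcome clashes with at most $\Delta$ items in expectation.

Order the items, and *sample* each independently with probability $p=1/(g\sqrt h)$. Note that $p\Delta\le1/12$. A sampled item is *kept* if it clashes with no earlier sampled item. W.h.p., every kept item $a$ satisfies
$$\sum_{a'\ne a\text{ kept}}\langle x_a,x_{a'}\rangle\le\sum_{a'\ne a\text{ sampled}}\min\{\theta,\langle x_a,x_{a'}\rangle\}=O(\theta\log n)\le\frac1{50}.\tag{2}$$
Indeed, given the outcome of $a$, the middle sum has independent terms in $[0,\theta]$ and mean at most $\theta$.

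**Claim 3.** *Fix, for each item, a set of good outcomes, and let $\sigma$ be the expected number of items whose outcome is good. With probability at least $1-2e^{-p\sigma/16}$, at least $p\sigma/4$ kept items have good outcomes.*

**Proof.** Give every good outcome a mass equal to its probability, so that the total mass is $\sigma$. Charge each sampled item with the mass of the good outcomes that clash with it. The charges are independent, each is at most $\Delta$, and their expected total is at most $p\Delta\sigma\le\sigma/12$. So the total is at most $\sigma/2$, except with probability $2^{-\sigma/(2\Delta)}\le2^{-6p\sigma}$.

Now reveal the items in order. When the total charge is at most $\sigma/2$, the conditional probabilities of being kept with a good outcome add up to at least $p\sigma/2$. The martingale bound completes the proof. □

*Select* each global path independently with probability $p'=1/(24m\lambda)$. We will give itineraries to all global paths that are both kept and selected. By Claim 3, w.h.p. these include at least $pp'|\mathcal Q'|/8\ge|\mathcal Q'|/L$ paths of $\mathcal Q'$, as required by I1.

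**Routing between hubs.** For each core, define a multigraph $H$ on its hubs. Every kept link gives an edge between the hubs at which its two stems end. Every kept and selected global path gives a demand pair in the same way.

Fix a nonempty proper subset $S$ of the hubs of the core. Let $q_Y$ be the probability that a stem from the cluster $Y$ ends in $S$. Independent stems from $Y$ and $Y'$ end on different sides of the cut with probability
$$d(Y,Y')=q_Y(1-q_{Y'})+q_{Y'}(1-q_Y)\ge|q_Y-q_{Y'}|.$$
Let $\sigma(S)$ be the sum of $d$ over all links of the core. For $0<\xi<1$, the set $\{Y:q_Y>\xi\}$ contains one hub and misses another. By D4, it is left by at least $L/C$ links. Integrating over $\xi$ gives $\sigma(S)\ge L/C$, and so $p\sigma(S)\ge\sqrt h/C$.

By Claim 3, at least $p\sigma(S)/4$ edges of $H$ cross the cut, except with probability $2e^{-p\sigma(S)/16}$.

The function $d$ satisfies the triangle inequality, every global path contains a link, and every link lies on at most $m$ global paths. So the expected number of sampled and selected global paths whose stems end on different sides is at most $pp'm\sigma(S)=p\sigma(S)/(24\lambda)$. Except with probability $2^{-p\sigma(S)/(4\lambda)}$, the cut therefore separates at most $p\sigma(S)/(4\lambda)$ demand pairs.

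Now $\sigma$ is the cut function of a weighted graph on the hubs. For every integer $j\ge1$, such a graph has at most $n^{2j}$ cuts of value at most $j$ times the minimum [KS96]. Since $\log n\ll h$, a union bound shows that w.h.p. both estimates hold for all $S$. Lemma 1 then connects all demand pairs by edge-disjoint paths of $H$, which we call *routes*. A route may consist of a single hub.

**Routing inside hubs.** At each hub that a route visits, two of its stems end and must be joined. We call this a *junction*. For each junction, independently, draw one target from $\pi_W$ and draw both tails conditioned on ending there. Each tail has its original distribution. The legs and links of a route now form a walk between the clusters of the endpoints of its global path.

For every two junctions of different routes, define a bad event: their legs use ports of a common cell. Different routes involve different items, and each leg belongs to at most one junction. So by (2), the bad events that involve a given junction have total probability at most $1/25$.

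The asymmetric Local Lemma therefore applies, with the value assigned to each event being twice its probability, and the algorithm of [MT10] avoids all bad events. Shortcutting each walk so that it repeats no cluster gives compatible itineraries.

**Property I2.** Let $\mu$ be the sum, over the sampled items $a$, of the inner product of $x_a$ with the vector of costs. By (1), w.h.p. $\mu=O(pg\ell^2\kappa+\ell\log n)$.

For a junction $j$, add up the costs of the cells over all port uses of its legs, and divide by $10\ell$. Call the result $Y_j\in[0,1]$. Under independent draws, the means $\mu_j$ of these variables add up to at most $\mu/(10\ell)$.

By [HSS11, Theorem 2.2], the probability of any event in the output of [MT10] is at most its probability under independent draws, times $\prod(1-z)^{-1}$. Here $z$ ranges over the values assigned to the bad events that share a variable with it. For an event determined by a set $J$ of junctions, this factor is at most $2^{|J|}$. So for the output, $\mathbf E\prod_{j\in J}Y_j\le\prod_{j\in J}2\mu_j$, and
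$$\mathbf E\,2^{\sum_jY_j}\le\mathbf E\prod_j(1+Y_j)\le e^{2\sum_j\mu_j}.$$
By Markov's inequality, w.h.p. the used cells cost $O(\mu+\ell\log n)=\tilde O(1+\kappa/\sqrt h)$. This is at most $h+h^{-1/3}\kappa$. □

### C.4 Proof of Theorem 7

We will divert the paths that travel far in $U$, along edge-disjoint routes, to one small subgraph, and reconnect them there. We start with a consequence of D4.

**Observation 1.** *Let $\Sigma$ be a set of fewer than $4r^2$ edges of $G[U]$. Then one component of $G[U]-\Sigma$ contains all but at most $4Cr^2$ ports. All but fewer than $13Cr^2$ clusters lie in this component and are not incident with $\Sigma$.*

**Proof.** By D4, for every union of components, either it or its complement has at most $4Cr^2$ ports. If every component had at most $4Cr^2$ ports, then some union would have more than $4Cr^2$ and at most $8Cr^2$, which is impossible. This proves the first assertion. The second follows because every cluster is connected and has a port. □

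**Arms.** Say that an edge *touches* a cluster if it belongs to $G[U]$ and has an endpoint in the cluster. Each given path has two *arms*, one for each of its ends. The arm is the shortest initial segment from that end that touches at least $13Cr^2$ clusters, and in this case we call it *long*. If there is no such segment, the arm is the whole path. Let $\mathcal K$ be the set of clusters touched by arms, so $|\mathcal K|=\tilde O(1)$.

**Lemma 5.** *W.h.p. we can efficiently find a connected subgraph $K$, induced by at most $L_1^2(\ell+1)$ clusters of $U$ outside $\mathcal K$, and $L_1$ ports that are $(\alpha/2)$-well-linked in $K$.*

**Proof.** Choose a hub $W$ of $U$ with probability proportional to its volume, and choose $L_1$ independent uniform ports of $W$. Join every two of them by an $\ell$-step walk in $W$, conditioned on leading from the cluster of the first to the cluster of the second. The walk *uses* these two ports and both ends of each link that it crosses.

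Given $W$, each trajectory is at most twice as likely as under the stationary walk. So a walk uses any given port with probability at most $(2\ell+2)/L_2$. Walks for disjoint pairs are independent given $W$. Hence the probability that some two such walks use a common port is at most $L_1^4(2\ell+2)^2/L_2$. This event includes the case where two chosen ports coincide.

The hubs have total volume at least $L_2^3/(2C)$, while the clusters of $\mathcal K$ have volume $\tilde O(L_2)$. So the probability that some walk visits $\mathcal K$ is $\tilde O(L_1^2/L_2^2)$.

Both probabilities are small, and we repeat the experiment until neither event occurs. Let $K$ be induced by the visited clusters. The walks that use any one port correspond to pairwise intersecting pairs, so there are at most $L_1$ of them.

Consider a partition of $V(K)$ that cuts $s$ edges and has $j\le L_1/2$ chosen ports on one side. At least $jL_1/2$ walks join ports on different sides. Each of them crosses a cut link, or uses a port that lies on the minority side of its cluster. By D3, there are at most $s/\alpha$ such links and ports in total. So $jL_1/2\le L_1s/\alpha$, that is, $s\ge\alpha j/2$. □

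Apply Theorem 5 at scale 1 to $K$ and these $L_1$ ports. It gives at least $h_1/3\ge4r^2$ cells, each with at least $g_1$ ports.

**Rays.** A *ray* is a path in the line graph of $G[U]$ whose last edge is incident with a cell of $K$, called the cell of the ray. We claim that there are disjoint rays, with distinct cells, such that $2r$ of them start with an edge of each long arm.

To see this, add to the line graph $2r$ sources for each long arm, with arcs to its edges in $G[U]$. Add one sink for each cell, with arcs from the edges incident with it. There are at most $4r^2$ sources. A set of vertices smaller than the number of sources misses some source and some sink. By Observation 1, the arm of this source has a surviving edge in the large component, and the cell of this sink has a vertex there. So the set does not separate the sources from the sinks, and Menger's theorem gives the rays.

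**Merging arms into rays.** We use a stable matching, as in [CHR03] and [CCEL12, Lemma 8]. Each arm scans its edges in order, starting from its end of the path. At an edge that lies on a ray, it proposes to that ray. A ray holds the proposal made at its latest edge, breaking ties arbitrarily. An arm that is rejected or displaced resumes its scan.

A ray that has received a proposal holds one from then on, and there are at most $2r$ arms. So every long arm is matched at the end.

The *retained part* of an arm is its segment up to and including its matched edge, or the whole arm if it is unmatched. The *remainder* of a matched ray consists of its edges after the matched edge. No remainder shares an edge with a retained part, since the ray would have received a proposal at that edge and preferred it.

If the two retained parts of a path cover it, we leave the path unchanged. Otherwise both of its arms are matched, and the retained parts are edge-disjoint. We then replace the path by two *halves*. Each half lies in the union of a retained part and the remainder of its ray, and leads from an end of the path to a vertex in the cell of the ray.

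The congestion is still at most $c$. An edge of $G[U]$ that touches no cluster of $\mathcal K$ now has load at most 1, and this includes all edges of $K$.

Finally, apply Z2 in $K$ with congestion bound 2. The halves are the old paths, and each pair consists of the last vertices of two corresponding halves. Concatenate each two halves with the path that joins them, and remove cycles.

The exceptional clusters are those of $\mathcal K$ and those of $K$. There are $\tilde O(L_1^2)\le h_2$ of them. □

## D Arbitrary Edge Capacities

Let $u(e)$ be the integer capacities. Decompose the flow of each group into at most $|E|$ paths, and call group $i$ *large* if $D_i\ge4n$.

For each flow-path of a large group that carries $x$ units, output $\lfloor x/2\rfloor$ copies, listed with their multiplicity. Every large group receives at least $D_i/2-n\ge D_i/4$ paths, and together these put a load of at most $\lfloor u(e)/2\rfloor$ on $e$.

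Halve the flow of all other groups. It fits in the remaining capacities $\lceil u(e)/2\rceil$, and its total value is at most $2n^2$. So we may truncate these capacities at $2n^2$, and replace each edge by that many parallel unit edges. The new instance has polynomial size. A routing in it with congestion $c$, together with the paths of the large groups, puts a load of at most $c\lceil u(e)/2\rceil+\lfloor u(e)/2\rfloor\le c\cdot u(e)$ on every edge $e$.
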